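# Storage Limits of Marginal Consensus: A Square-Root Law for Gaussian Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much storage can be saved when the agents of a sensor network reach consensus on marginal densities instead of a joint density. We consider $n$ agents, each measuring a bounded number of variables through a linear Gaussian model. The stored variables are assigned from the sensing structure, and must allow the marginal algorithm of Paritosh, Atanasov and Martínez to learn every identifiable model with that structure. We prove that $O(\sqrt n)$ variables per agent always suffice on a well-connected network, even when junction trees need $\Omega(n)$. We then prove that this order is optimal. On a sensing graph of degree three, every assignment of at most $c\sqrt n$ variables per agent admits an identifiable model in which a constant fraction of the variances never vanish, whatever the communication network. Finally, we show that the threshold for planar sensing graphs is $\Theta(n^{1/6})$.

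## 1 Introduction

A large sensor network may estimate thousands of variables, although each sensor measures only a few. Keeping a joint density at every node is then impractical. Paritosh, Atanasov and Martínez [1] let each agent keep a density over a subset of the variables and average its marginals with those of its neighbors. The main benefit is reduced storage. This paper finds the limit of that reduction.

*Literature review*: Distributed Bayesian estimation by opinion pooling is well understood when all agents estimate the same variables [2], [3]. Fusion over different subsets is studied in [1], [4], [5]. The convergence theorem for the marginal algorithm in [1] only asks the subsets to keep the holders of each variable connected. However, it assumes bounded log-likelihoods and a conjectured contraction of the mixing step. We use neither assumption.

Marginals that agree on their overlaps need not come from a joint density [6]. For covariance matrices, signed cycles are a classical obstruction [7]. Junction trees [8] remove the obstruction, but their largest cluster exceeds the treewidth. This costs $\Theta(n)$ variables on expanders and $\Theta(\sqrt n)$ on grids. Feedback message passing [9] computes one covariance column for each vertex of a feedback set, which has linear size on both families.

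The closest work is that of Johnson, Malioutov and Willsky [10]. They solve static Gaussian problems by matching marginals, assuming that the information matrix is a sum of positive definite blocks on the clusters. For blocks of size two this is walk-summability, whose failure is witnessed by graph covers [11]. Larger blocks lead to factor width [12], and [13], [14] bound how well small blocks approximate the whole semidefinite cone. In particular, [13] uses designs that cover every pair of variables. These works do not give the block size needed for exact learning in sparse models. In a different model, where predictions pass along an acyclic network, Bateni et al. [15] show that aggregating $d$ features with fan-in $b$ needs $\Omega(d^2/b^2)$ agents. Their proof counts the entries of a dense matrix, whereas our information matrices have only $O(n)$ nonzero entries.

*Statement of Contributions:* This work gives matching storage bounds for marginal consensus.

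(i) If each agent senses at most $r$ variables, then $2r(\sqrt n+2)$ stored variables suffice on a suitable network, regardless of treewidth. Bounded-degree expander networks lose only a polylogarithmic factor.

(ii) Our main result is that $\Omega(\sqrt n)$ variables are necessary, even for $r=2$ and all-to-all communication. Below this size, no assignment can satisfy the contraction conjectured in [1].

(iii) For planar sensing graphs, the threshold is $\Theta(n^{1/6})$.

Section 2 states the problem and Section 3 collects known tools. Section 4 reduces learning to a matrix condition. Sections 5 and 6 give the upper and lower bounds, and Section 7 treats planar sensing.

## 2 Problem Formulation: Assigning variables to agents

Agents $1,\dots,n$ estimate a vector $x^\star\in\mathbb R^m$. Agent $i$ has a *sensing set* $T_i$ of at most $r$ scalar variables, and these sets cover all variables. When each $T_i$ is a pair, we view the pairs as the edges of a *sensing graph* $\Gamma$.

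**Assumption 1** (Observations). Agent $i$ receives $z_{i,t}=H_ix^\star+w_{i,t}$, where the $w_{i,t}$ are independent standard Gaussian vectors. The columns of $H_i$ outside $T_i$ vanish. The model is identifiable: $\bigcap_i\ker H_i=\{0\}$.

We let $H_i$ act on any set of variables containing $T_i$. We write $q_i$ for the likelihood and $J_i=H_i^\top H_i$.

**Assumption 2** (Network). The agents communicate over a connected graph $\mathcal G$. The weight matrix $A$ is symmetric and stochastic, with $A_{ij}>0$ exactly when $i=j$ or $ij$ is an edge.

An *assignment* gives agent $i$ a set $S_i\supseteq T_i$ of stored variables. Its *size* is $\max_i|S_i|$. It is *connected* if the holders of each variable induce a connected subgraph of $\mathcal G$. With $S_{ij}=S_i\cap S_j$, the algorithm of [1] is
$$
\tilde p_{ji,t}=p_{i,t}(x_{S_i\setminus S_{ij}}\mid x_{S_{ij}})\,p_{j,t}(x_{S_{ij}}),\qquad
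v_{i,t}\propto\prod_j\tilde p_{ji,t}^{\,A_{ij}},\qquad
p_{i,t+1}\propto q_i(z_{i,t}\mid\cdot)^{\alpha_t}\,v_{i,t}.\tag{1}
$$

**Assumption 3** (Priors and steps). The priors are nondegenerate Gaussians. The steps $\alpha_t\in(0,1]$ are deterministic, and $s_t=\alpha_0+\dots+\alpha_{t-1}\to\infty$.

All iterates are then Gaussian, and we write $p_{i,t}=\mathcal N(\mu_{i,t},\Sigma_{i,t})$. The network *learns* if, almost surely, every $p_{i,t}$ converges weakly to the point mass at $x^\star_{S_i}$.

**Definition 1.** An assignment is *universal* for the sensing sets and $\mathcal G$ if the network learns every model satisfying Assumption 1.

Like a junction tree, a universal assignment depends on the sparsity pattern and not on the coefficients. This is the relevant requirement when storage is allocated before the sensors are calibrated.

**Problem 1** (Minimum storage). Find the smallest size of a universal assignment, in the worst case over the sensing sets.

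## 3 Expanders, separators and sequences

This section recalls the published results used in the proofs.

**Lemma 1** (Friedman [16]). For every even $d\ge4$ and all large $N$, there is a simple $d$-regular graph on $N$ vertices whose random-walk matrix $P$ satisfies $\|P-\mathbf 1\mathbf 1^\top/N\|\le\lambda:=3/\sqrt d$.

For vertex sets $X,Y$ and integers $s\ge0$, it follows that
$$
\big|\mathbf 1_X^\top P^s\mathbf 1_Y-|X||Y|/N\big|\le\lambda^s\sqrt{|X||Y|}.\tag{2}
$$

Let $\rho(\mathcal G)$ be the least number with the following property. For every permutation $\pi$ of the vertices, there are paths joining each $i$ to $\pi(i)$, with no vertex on more than $\rho(\mathcal G)$ paths. Routing by $h$ rounds of matchings gives $\rho\le h+1$, so the bounds of [17] yield the next lemma.

**Lemma 2** (Alon, Chung and Graham [17]). The $h$-dimensional hypercube has $\rho\le2h$. Regular graphs on $n$ vertices with a fixed absolute spectral gap have $\rho=O(\log^2n)$.

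**Lemma 3** (Lipton and Tarjan [18]). Let a planar graph on $s$ vertices have nonnegative vertex weights of total at most one. For $0<\epsilon\le1$, one can delete $O(\sqrt{s/\epsilon})$ vertices so that every remaining component has weight at most $\epsilon$.

**Lemma 4** (Robbins and Siegmund [19]). Let $Y_t\ge0$ be adapted and integrable, with $\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+\epsilon_t$ for summable constants $\epsilon_t\ge0$. Then $Y_t$ converges almost surely.

## 4 A Criterion for Learning

This section replaces the dynamics (1) by a static condition, which is our tool for both bounds. Let $X=(X_i)$ be a family of symmetric matrices, with $X_i$ indexed by $S_i$. We call it *consistent* if $X_i$ and $X_j$ have the same $S_{ij}$ block for every edge $ij$ of $\mathcal G$.

**Definition 2.** A *phantom* is a nonzero consistent family with $X_i\succeq0$ and $H_iX_iH_i^\top=0$ for all $i$.

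A phantom describes uncertainty that no sensor measures and no neighbor disputes. The proof of the next claim is in **Appendix A**.

**Proposition 5.** Let Assumptions 1–3 hold.

(a) If $X$ is a phantom, there is $\kappa>0$ such that $\Sigma_{i,t}\succeq X_i/\kappa$ for all $i$, all $t$ and all observations.

(b) If there is no phantom, the network learns. Moreover, all eigenvalues of $\Sigma_{i,t}$ are $\Theta(1/s_t)$, and $\mathbb E\|\mu_{i,t}-x^\star_{S_i}\|^2=O(\log s_t/s_t)$ as $t\to\infty$.

The constants depend on the instance. Universality itself does not depend on the weights, priors or steps.

*Three sensors: An example.* Let three mutually adjacent agents measure $x_1+x_2$, $x_2+x_3$ and $x_3+x_1$, with $S_i=T_i$ and standard Gaussian priors. The model is identifiable, but the $2\times2$ principal blocks of $2I-\mathbf 1\mathbf 1^\top$ form a phantom. By symmetry, every variance equals $(1+s_t)/(1+2s_t)>1/2$.

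In contrast, anchored relative localization with a connected assignment, as in [1], has no phantom. Its diagonal would be constant along measured edges and zero at the anchor.

## 5 Learning with Square-Root Storage

In this section, we construct small universal assignments. The idea is to make each column of a phantom solve the noiseless measurement equations. This works even though no agent stores a whole column. The proofs are in **Appendix B**.

### 5.1 Row and column assignment

Let $g=\lfloor\sqrt n\rfloor$, and split the agents into $g$ groups of between $g$ and $g+2$ agents. Let $R_a$ be the union of the sensing sets in group $a$. Label $g$ members of that group $(a,1),\dots,(a,g)$, and set
$$
S_{(a,b)}=R_a\cup R_b.\tag{3}
$$
The other members of group $a$ store $R_a$. The agents $(1,b),\dots,(g,b)$ form *column* $b$.

**Theorem 6.** Suppose each group induces a connected subgraph of $\mathcal G$ and each column is a clique. Then (3) is a connected universal assignment of size at most $2r(\sqrt n+2)$.

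The hypothesis holds for the complete graph, and for a graph of degree at most $\sqrt n+1$.

### 5.2 Arbitrary communication networks

Routing shared variables along paths removes the restriction on $\mathcal G$.

**Theorem 7.** For all sensing sets and every connected $\mathcal G$, there is a connected universal assignment of size $O(r\rho(\mathcal G)\sqrt n\log^2n)$.

By Lemma 2, this is $O(r\sqrt n\log^4n)$ on a bounded-degree regular expander.

## 6 The Storage Lower Bound

We now show that the order in Theorem 6 cannot be improved. Our **analysis strategy** is to hide the three-sensor example along a cycle (Section 6.1), and then to find many such cycles against any small assignment (Section 6.2). The proofs are in **Appendix C**.

### 6.1 Evasive cycles

**Definition 3.** A cycle of $\Gamma$ is *evasive* if its vertices split into three nonempty arcs such that no $S_i$ meets all three.

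**Proposition 8.** Let $U$ be the vertex set of a nonempty collection of disjoint evasive cycles. There is an identifiable model, with coefficients in $\{0,\pm1\}$, that has a phantom on every network. Its diagonal entries equal one on $U$.

**Lemma 9.** Suppose three connected vertex sets of $\Gamma$ intersect pairwise, and no $S_i$ meets all three. Then their union contains an evasive cycle.

### 6.2 Evasive cycles in expanders

A union bound over a random cycle loses a logarithmic factor. The sets $S_i$ that meet two arcs near their junction can cover a constant fraction of the graph, and the third arc has logarithmic length. We therefore grow the three arcs together, steering each one away from the sets that cross the opposite junction.

**Proposition 10.** There are constants $d$ and $\delta>0$ such that the graphs of Lemma 1 have the following property for large $N$. Take at most $2dN$ vertex sets $S_i$, each of size at most $\delta\sqrt N$, and a set $Z$ of at most $\delta N$ vertices. Then there are three connected, pairwise intersecting sets, disjoint from $Z$, such that no $S_i$ meets all three.

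### 6.3 Failure below the threshold

These results give our main theorem.

**Theorem 11.** There is $c>0$ such that, for every large $n$, some connected sensing graph with $n$ edges and maximum degree three has the following property. For every assignment of size at most $c\sqrt n$, there are an identifiable model with coefficients in $\{0,\pm1\}$ and a set $U$ of at least $cn$ variables such that
$$
\inf_t\,(\Sigma_{i,t})_{uu}>0\qquad\text{for all } i \text{ and all } u\in U\cap S_i.
$$
This holds for all networks, weights, priors and steps satisfying Assumptions 2–3.

For fixed $r\ge2$ and all-to-all communication, the answer to Problem 1 is therefore $\Theta(\sqrt n)$ variables, or $\Theta(n)$ Gaussian parameters per agent. The sensing graph in Theorem 11 has an expander minor of linear size, so its largest junction-tree cluster has $\Theta(n^2)$ parameters.

Conjecture 1 of [1] asserts that $\|v_{i,t}-\bar p_{i,t}\|_{TV}\le\sigma\|p_{i,t}-\bar p_{i,t}\|_{TV}$ with $\sigma<1$, where the $\bar p_{i,t}$ are marginals of a joint density. Moderately enlarging the stored sets cannot make it true.

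**Corollary 12.** In the setting of Theorem 11, there are nondegenerate Gaussians $p_i$ that are fixed by the mixing step and are not the marginals of any joint density. Hence the conjectured inequality fails at some agent, whichever joint density is chosen.

The same threshold governs the hypothesis of [10].

**Corollary 13.** For the assignment (3), every identifiable information matrix $\sum_iJ_i$ is a sum of positive definite blocks on the sets $S_i$. For each assignment in Theorem 11, some identifiable information matrix is not.

## 7 Planar Sensing Graphs

Deployed networks often have planar sensing graphs, and these need much less storage. Here we cover triangles rather than pairs, using the nested dissection of Lipton, Rose and Tarjan [20]. The proofs are in **Appendix D**.

**Lemma 14.** Let $\mathcal G$ be complete. If every triangle of some chordal supergraph of $\Gamma$ lies in some $S_i$, then the assignment is universal.

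**Lemma 15.** A planar graph on $m$ vertices has a tree decomposition with at most $m$ bags, the cubes of whose sizes sum to $O(m^{3/2})$.

**Theorem 16.** For complete $\mathcal G$, every planar sensing graph with $n$ edges has a universal assignment of size $O(n^{1/6})$. For the square grid and any $\mathcal G$, every universal assignment has size greater than $n^{1/6}/2$.

## 8 Conclusion

To learn all sparse linear Gaussian models, marginal consensus needs $\Theta(\sqrt n)$ variables per agent in the worst case, and $\Theta(n^{1/6})$ under planar sensing. Both values are far below the treewidth and far above the number of variables an agent senses.

The lower bounds concern the densities produced by (1). They make no claim about the means alone or about unrestricted protocols, and the constant in Theorem 11 is very small. We leave open how much more can be saved when the assignment may depend on the numerical coefficients.

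## Appendix A: Analysis of the Gaussian iterates

*Proof of Proposition 5.* Write $\Omega_i=\Sigma_i^{-1}$ and $\langle X,Y\rangle=\sum_i\operatorname{tr}X_iY_i$. A superscript $v$ refers to the mixed density. Let $M_{ij}$ be the inverse of the $S_{ij}$ block of $\Sigma_i$, padded with zeros where needed. The information matrices in (1) are
$$
\tilde\Omega_{ji}=\Omega_i-M_{ij}+M_{ji},\qquad \Omega_i^v=\sum_jA_{ij}\tilde\Omega_{ji},\qquad\Omega_{i,t+1}=\Omega^v_{i,t}+\alpha_tJ_i .
$$
Since $A$ is symmetric, the $M$ terms cancel against any consistent $X$. Hence
$$
\langle X,\Omega_t\rangle=\langle X,\Omega_0\rangle+s_t\langle X,J\rangle.\tag{4}
$$

(a) For a phantom, (4) gives $\operatorname{tr}(X_i\Omega_{i,t})\le\kappa:=\langle X,\Omega_0\rangle$. Thus $\Omega_{i,t}^{1/2}X_i\Omega_{i,t}^{1/2}\preceq\kappa I$, which is the claim.

(b) *Mixing gain.* Let $\Phi=\sum_i\log\det\Omega_i$. We have $\det\tilde\Omega_{ji}=\det\Omega_i\det M_{ji}/\det M_{ij}$, with the last two determinants taken on $S_{ij}$. Therefore $\sum_{i,j}A_{ij}\log\det\tilde\Omega_{ji}=\Phi$.

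Put $Y_{ji}=(\Omega_i^v)^{-1/2}\tilde\Omega_{ji}(\Omega_i^v)^{-1/2}$. Since $\sum_jA_{ij}Y_{ji}=I$,
$$
\Phi^v-\Phi=\sum_{i,j}A_{ij}\big(\operatorname{tr}(Y_{ji}-I)-\log\det Y_{ji}\big)\ge0.\tag{5}
$$
We claim that there is $c>0$ such that every positive definite family $\Omega$ satisfies
$$
\Phi^v-\Phi\ge c\qquad\text{or}\qquad\langle\Sigma^v,J\rangle\ge c\,\langle\Sigma^v,I\rangle.\tag{6}
$$
Otherwise, take a sequence violating both inequalities with $c\to0$. By homogeneity we may assume $\langle\Sigma^v,I\rangle=1$, and pass to a limit $\Sigma^v\to X$. By (5), $Y_{ji}\to I$ whenever $A_{ij}>0$, so $\tilde\Omega_{ji}^{-1}\to X_i$. The case $j=i$ gives $\Sigma_i\to X_i$. The matrices $\tilde\Omega_{ji}^{-1}$ and $\Sigma_j$ have the same $S_{ij}$ block, so $X$ is consistent. It is also nonzero and positive semidefinite, with $\langle X,J\rangle=0$. It is thus a phantom, a contradiction.

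*Covariances.* Let $\nu=\sum_i|S_i|$ and $y=e^{\Phi/\nu}$, the geometric mean of all eigenvalues of the $\Omega_i$. Then $y_0\le y_t\le y_t^v\le y_{t+1}$.

The first case of (6) gives $y_{t+1}\ge y_t+cy_0/\nu$. In the second case, use $\det(I+B)\ge1+\operatorname{tr}B$ for $B\succeq0$, and $\langle\Sigma^v,I\rangle\ge\nu/y^v$. These give
$$
y_{t+1}\ge y_t^v\,(1+c\nu\alpha_t/y_t^v)^{1/\nu}.
$$
Since $\alpha_t\le1$ and $y^v_t\ge y_0$, both cases yield $y_{t+1}\ge y_t+c'\alpha_t$ for a constant $c'>0$. So the geometric mean of the eigenvalues is at least a constant times $1+s_t$. By (4) with $X=I$, each eigenvalue is $O(1+s_t)$. Hence each is $\Theta(1+s_t)$.

*Means.* For a Gaussian $p$, let $Q(p)=2\log(\max p/p(x^\star))$. Put $e_i=\mu_i-x^\star_{S_i}$ and
$$
E_t=\sum_iQ(p_{i,t})=\sum_ie_{i,t}^\top\Omega_{i,t}e_{i,t}.
$$
If $p_{ij}$ is the marginal of $p_i$ on $S_{ij}$, then $Q(\tilde p_{ji})=Q(p_i)-Q(p_{ij})+Q(p_{ji})$. Also $Q(v_i)\le\sum_jA_{ij}Q(\tilde p_{ji})$. Summing shows that mixing does not increase $E$.

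The likelihood step gives $\Omega_{i,t+1}e_{i,t+1}=\Omega^v_{i,t}e^v_{i,t}+\alpha_tH_i^\top w_{i,t}$. Since $\Omega_{i,t+1}\succeq\Omega_{i,t}^v$,
$$
\mathbb E[E_{t+1}\mid\mathcal F_t]\le E_t+\alpha_t^2\langle\Sigma_{t+1},J\rangle\le E_t+\frac{C\alpha_t}{1+s_{t+1}}.
$$
Thus $\mathbb EE_t\le E_0+C\log(1+s_t)$, which gives the error bound. As $\sum_t\alpha_t/(1+s_{t+1})^2\le1$, Lemma 4 shows that $E_t/(1+s_t)$ converges almost surely. The limit is zero by Fatou's lemma, so $e_{i,t}\to0$. ∎

## Appendix B: Analysis of the assignments

*Proof of Theorem 6.* The size bound follows from $|R_a|\le r(g+2)$. A variable $v$ is held by the groups $a$ with $v\in R_a$ and the columns $b$ with $v\in R_b$. Every group meets every column, so the assignment is connected. It also has the following property.

(P) If $u\in R_a\cap R_{a'}$ and $v\in R_b$, then $(a,b)$ and $(a',b)$ are joined by a path of agents that all store $u$ and $v$.

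Suppose $X$ is a phantom, and fix $v\in R_b$. Define $y\in\mathbb R^m$ by $y_u=(X_{(a,b)})_{uv}$, using any $a$ with $u\in R_a$. By (P), the choice of $a$ does not matter.

Let agent $i$ belong to group $a$. The group is connected and all its members store $R_a$. So $X_{(a,b)}$ and $X_i$ have the same $T_i$ block, and $H_iX_{(a,b)}H_i^\top=0$. Positive semidefiniteness gives $H_iX_{(a,b)}=0$. Column $v$ of this identity reads $H_iy=0$.

This holds for all $i$, so $y=0$ by identifiability. In particular $(X_{(b,b)})_{vv}=0$, and by connectedness every holder of $v$ has a zero diagonal entry at $v$. Since $v$ was arbitrary, $X=0$. There is no phantom, and Proposition 5(b) applies. ∎

*Proof of Theorem 7.* We may assume $n\ge4$. Use (3) with $g=2^h$, where $g^2\le n<4g^2$, and with groups of between $g$ and $4g$ agents. Form an auxiliary network $\mathcal G'$ from a path through each group and a hypercube on each column, all hypercubes using the same labeling of the groups. Its edges split into $h+2$ matchings.

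For each variable $u$, list the groups $a$ with $u\in R_a$, and request a hypercube path from each to the next. Each group is the source of at most $4rg$ requests and the target of at most $4rg$. By König's edge-coloring theorem, the requests split into $4rg$ partial permutations. Lemma 2 routes them with at most $8rgh$ paths through each hypercube vertex.

Whenever a path for $u$ visits $a$, add $u$ to $S_{(a,b)}$ for every $b$. The resulting assignment has size $O(r\sqrt n\log n)$, is connected in $\mathcal G'$, and satisfies (P). The previous proof shows that it has no phantom on $\mathcal G'$.

Now route each of the $h+2$ matchings in $\mathcal G$. For each edge $ij$ of $\mathcal G'$, add the set $S_{ij}$ of this assignment to every agent on the path from $i$ to $j$. The size grows by a factor of at most $1+(h+2)\rho(\mathcal G)$, and the new assignment is connected in $\mathcal G$.

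A phantom for the new assignment restricts to a consistent family for the old one on $\mathcal G'$. This restriction must vanish, since otherwise it would be a phantom. By connectedness, all diagonal entries of the original family then vanish, a contradiction. ∎

## Appendix C: Analysis of the lower bound

*Proof of Proposition 8.* A cycle edge $uv$ measures $x_u-x_v$ if it lies within an arc, and $x_u+x_v$ if it joins two arcs. Every other edge measures directly those of its endpoints that lie outside $U$, if any.

A vector in $\bigcap_i\ker H_i$ vanishes outside $U$ and is constant on each arc. The three constants of a cycle have pairwise sums zero, so they vanish. The model is therefore identifiable.

Define an $m\times m$ matrix $X$ as follows. Set $X_{uv}=1$ if $u,v$ lie in the same arc, $X_{uv}=-1$ if they lie in different arcs of one cycle, and $X_{uv}=0$ otherwise. Its principal blocks $X_i$ on the sets $S_i$ are consistent on any network, and $H_iX_iH_i^\top=0$. Each $S_i$ meets at most two arcs of each cycle. Hence $X_i$ is a direct sum of a zero block and blocks $\xi\xi^\top$ with $\xi$ a sign vector, so $X_i\succeq0$. ∎

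*Proof of Lemma 9.* Call the sets $V_1,V_2,V_3$. Every variable lies in some $S_i$, so no vertex belongs to all three. Choose a vertex in each pairwise intersection, and within each $V_j$ a path joining its two chosen vertices. Make these choices with minimum total length.

The three chosen vertices are distinct. If two of the paths shared a vertex other than their common endpoint, moving that endpoint there would reduce the total length. So the paths form a simple cycle. Orient it and remove the last vertex of each path to obtain the three arcs. ∎

For Proposition 10 we need a form of expander pruning (compare [21]). Work in a graph from Lemma 1, with vertex set $V$ and $\lambda\le1/10$. Put $e(X,Y)=d\,\mathbf 1_X^\top P\mathbf 1_Y$. Call $W$ *$h$-expanding* if $e(X,W\setminus X)\ge hd|X|$ for all $X\subseteq W$ with $|X|\le N/2$. By (2), $V$ is $0.4$-expanding.

**Lemma 17.** Let $0<\epsilon<h\le1/4$, let $W$ be $h$-expanding, and suppose $|V\setminus W|+(1+1/\epsilon)|D|\le N/100$. Then $W\setminus D$ contains an $(h-\epsilon)$-expanding set $W'$ with $|W\setminus W'|\le(1+1/\epsilon)|D|$.

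*Proof.* Take a largest $X\subseteq W\setminus D$ satisfying
$$
|X|\le N/2,\qquad e(X,W\setminus(D\cup X))\le(h-\epsilon)d|X|.
$$
Expansion of $W$ gives $hd|X|\le(h-\epsilon)d|X|+d|D|$, so $|X|\le|D|/\epsilon$. Put $W'=W\setminus(D\cup X)$. Then $|V\setminus W'|\le N/100$.

Suppose $Y\subseteq W'$ violates $(h-\epsilon)$-expansion. Then $X\cup Y$ satisfies the displayed edge inequality. By maximality $|X\cup Y|>N/2$, so $|Y|>0.49N$. But then $e(Y,W'\setminus Y)\ge0.4d|Y|-dN/100>d|Y|/4$, a contradiction. ∎

*Proof of Proposition 10.* We choose $d$ large, with $\lambda\le2^{-21}$, then $\delta\le1/(2d)$ small, and then $N$ large. Put
$$
k=\delta\sqrt N,\qquad\tau=\Big\lfloor\frac{\log N}{\log(d/9)}\Big\rfloor,\qquad L=\Big\lceil\frac{\log N}{\log(d/2304)}\Big\rceil .
$$
Then $N^{-1/2}\le\lambda^\tau<N^{-1/2}/\lambda$ and $\sum_i|S_i|^2\le\delta N^2$.

*Step 1: Forks and their safe sets.* A *fork* is a pair of walks, a left walk $(u_a)$ and a right walk $(u'_b)$, with a common root $u_0=u_0'$. Let $D_t$ be the union of the sets $S_i$ that contain both $u_a$ and $u'_b$ for some $a,b$ with $\max(a,b)=t$. Add $Z$ to $D_0$.

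Under the *free law*, the root is uniform and the two walks are conditionally independent simple random walks. By (2),
$$
\Pr(u_a\in S_i,\ u'_b\in S_i)\le\frac{|S_i|}N\Big(\frac kN+\lambda^{a+b}\Big).
$$
For $t\le\tau$ we have $k/N\le\lambda^t$. Therefore
$$
\mathbb E_{\rm free}|D_t|\le3(2t+1)\,\delta\lambda^tN.\tag{7}
$$

Call a fork *tame through time $t$* if $|D_s|\le4^{-s}N/3400$ for all $s\le t$. For such a fork, start from $W_{-1}=V$ with $h=1/4$. Obtain $W_s$ from $W_{s-1}$ by Lemma 17, with $D=D_s$ and $\epsilon=2^{-s}/16$, breaking ties by a fixed rule. Then
$$
|W_{s-1}\setminus W_s|\le17\cdot2^s|D_s|.\tag{8}
$$
These bounds sum to at most $N/100$, so the lemma always applies. The values of $\epsilon$ sum to at most $1/8$, so every vertex of $W_t$ has at least $d/8$ neighbors in $W_t$. The set $W_t$ depends only on the first $t$ steps of its own fork.

*Step 2: Growing three forks.* Index three forks by $j\in\mathbb Z_3$. Fork $j$ *guards* the right walk of fork $j+1$ and the left walk of fork $j+2$. Thus each of the six walks has exactly one guard, which is not its own fork.

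Choose the three roots independently and uniformly. At time $t\ge1$, extend each walk to a uniform neighbor in the set $W_{t-1}$ of its guard, independently. The process fails and stops at time $t\ge0$ in either of two cases:

- some fork is not tame through time $t$;
- some walk has a vertex outside the set $W_t$ of its guard.

Before failure, every step has at least $d/8$ choices. So a configuration reached at time $t$ has at most $8^{6t}$ times its probability under three independent free forks.

We bound the free probability of first failing at time $t$. By (7) and Markov's inequality, the first case contributes at most $3\cdot3400\cdot4^t\cdot3(2t+1)\delta\lambda^t$. In the second case, one of the $6(t+1)$ walk vertices lies in the set $W_{t-1}\setminus W_t$ of its guard. Under the free law, that vertex is uniform and independent of the guard. By (7) and (8), this contributes at most $6(t+1)\cdot17\cdot2^t\cdot3(2t+1)\delta\lambda^t$.

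The process therefore fails by time $\tau$ with probability at most
$$
C\delta\sum_{t\ge0}(t+1)^2(4\cdot8^6\lambda)^t,
$$
where $C$ is absolute. Since $4\cdot8^6\lambda\le1/2$, this is at most $1/2$ for small $\delta$. Each successful configuration has probability at most $N^{-3}(8/d)^{6\tau}$. Hence there are at least $\tfrac12N^3(d/8)^{6\tau}$ of them.

*Step 3: Closing the arcs.* Fix a successful configuration, and let $W$ be the set $W_\tau$ of fork $j$. It contains both walks guarded by $j$.

If $X\subseteq W$ has neighbor set $Y$ within $W$, then $e(X,Y)\ge d|X|/8$. By (2), either $|Y|\ge N/16$ or
$$
|Y|\ge|X|/(16\lambda)^2=(d/2304)|X|.
$$
So from any vertex of $W$, at least $N/16$ vertices are reached by walks of exactly $L$ steps in $W$. By (2) again, any two sets $X,Y$ of this size have $e(X,Y)\ge dN/512\ge N$. Thus the ends of the two guarded walks are joined by at least $N$ walks of length $2L+1$ in $W$.

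Any one of these completes *arc $j$*. It runs from root $j+1$ to root $j+2$, and stays in the set $W_\tau$ of fork $j$. The three arcs form a closed walk of length $\ell=3(2\tau+2L+1)$, which we call *good*. Counted as vertex sequences, the good walks number at least
$$
\tfrac12N^6(d/8)^{6\tau}=d^\ell\cdot\frac{8^{-6\tau}(N/d^L)^6}{2d^3}\ \ge\ d^\ell N^{-1/4}.\tag{9}
$$
The last inequality holds for large $d$ and then large $N$, because $8^\tau\le N^{\log8/\log(d/9)}$ and $d^L\le d\,N^{\log d/\log(d/2304)}$.

*Step 4: Excluding distant triples.* Call a closed walk of length $\ell$ *bad* if it visits one set $S_i$ at three positions with pairwise cyclic distances at least $\tau$.

Fix $i$ and the positions, and let $\Pi$ be the coordinate projection on $S_i$. The three gaps satisfy $\ell_1,\ell_2\ge\tau$ and $\ell_3\ge\ell/3>2\tau$, after a rotation. The number of such walks is
$$
d^\ell\operatorname{tr}(\Pi P^{\ell_1}\Pi P^{\ell_2}\Pi P^{\ell_3}).
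$$
Every entry of $P^{\ell_3}$ is at most $1/N+\lambda^{2\tau}=O(1/N)$. For $s\ge\tau$, we have $\|\Pi P^s\Pi\|\le k/N+\lambda^\tau=O(N^{-1/2})$. The trace is therefore at most
$$
O(1/N)\cdot\mathbf 1_{S_i}^\top(\Pi P^{\ell_1}\Pi)(\Pi P^{\ell_2}\Pi)\mathbf 1_{S_i}=O(k/N^2).
$$
Summing over at most $2dN$ sets and $\ell^3$ choices of positions gives $O(d^\ell N^{-1/2}\log^3N)$ bad walks. By (9), some good walk is not bad.

Its arcs are connected, intersect pairwise, and avoid $Z$. Suppose some $S_i$ meets all three, and choose a visit on each arc. Two of these visits are at cyclic distance less than $\tau$. Every arc is longer than $2\tau$, so they lie on the left and right walks of one fork $j$. Hence $S_i$ is contained in some $D_t$ of that fork, and is disjoint from its set $W_\tau$. That set contains the third arc, a contradiction. ∎

*Proof of Theorem 11.* Take the graph of Proposition 10 with $N=\lfloor n/(3d/2-1)\rfloor$. Replace each vertex by a path on $d$ vertices, and attach one of its original edges to each. Lengthen one of these paths until there are exactly $n$ edges. The result $\Gamma$ is connected and has maximum degree three, and $n\le2dN$. Let $\pi$ map each path to its original vertex, and put $c=\delta/(2d)$.

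For an assignment of size at most $c\sqrt n$, the sets $\pi(S_i)$ have size at most $\delta\sqrt N$. Suppose we have disjoint evasive cycles whose union $U$ has at most $\delta N$ vertices, starting with $U=\emptyset$. Apply Proposition 10 to the sets $\pi(S_i)$, with $Z=\pi(U)$.

The preimages of the three resulting sets are connected, intersect pairwise and avoid $U$. No $S_i$ meets all three. Lemma 9 then gives another evasive cycle, disjoint from $U$. We continue until $|U|>\delta N\ge cn$. Propositions 8 and 5(a) finish the proof. ∎

*Proof of Corollary 12.* Take the phantom of Proposition 8, and let $p_i=\mathcal N(0,X_i+\epsilon I)$. These densities agree on all overlaps, so $v_i=p_i$.

Suppose they are the marginals of a random vector $\xi$, and consider one of the cycles, of length $\ell$. Each of its measured combinations $\xi_u\pm\xi_v$ has variance $2\epsilon$. For $u$ on the cycle, $2\xi_u$ is a signed sum of these $\ell$ combinations. Comparing standard deviations gives $2\le\ell\sqrt{2\epsilon}$, which is false for small $\epsilon$. ∎

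*Proof of Corollary 13.* Consider the affine space of symmetric families $B$ with $\sum_iB_i=\sum_iJ_i$, after padding with zeros. Suppose it misses the open cone of positive definite families. Separation gives a nonzero positive semidefinite family $X$ such that $\langle X,\cdot\rangle$ is constant and nonpositive on this space. Constancy makes $X$ consistent on the complete network, and $\langle X,J\rangle\le0$ makes it a phantom. Theorem 6 excludes this for the assignment (3).

For the second claim, take the model and matrix $X$ of Proposition 8. Every $B$ in the affine space has $\langle X,B\rangle=\langle X,J\rangle=0$, so $B$ cannot be positive definite. ∎

## Appendix D: Analysis of planar sensing

*Proof of Lemma 14.* Suppose $X$ is a phantom. Since $\mathcal G$ is complete, the entry $X_{uv}$ is well defined whenever some agent stores both $u$ and $v$. Call such an edge $uv$ of the chordal graph *tight* if $X_{uv}^2=X_{uu}X_{vv}>0$, and give it the sign of $X_{uv}$.

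The block on any triangle is a Gram matrix, in which tight edges join parallel vectors. So if two edges of a triangle are tight, the third is tight and the three signs multiply to $+1$.

Every cycle of tight edges has sign product $+1$. To see this, take such a cycle of length at least four. Its vertices induce a chordal graph, which has a simplicial vertex. The two cycle neighbors of that vertex are adjacent, so bypassing it gives a shorter tight cycle with the same sign product.

Consequently, we can choose $y_v=\pm\sqrt{X_{vv}}$ with $X_{uv}=y_uy_v$ on all tight edges. If the $2\times2$ block on $T_i$ is nonsingular, then $H_i=0$. If it is singular, it equals $y_{T_i}y_{T_i}^\top$. In both cases $H_iy=0$. Identifiability gives $y=0$, and hence $X=0$, a contradiction. ∎

*Proof of Lemma 15.* Let $\gamma\sqrt s$ be the bound of Lemma 3 for $\epsilon=1/200$, and put $m_j=m/40^j$. At depth $j$ we are given sets $B\subseteq U$ with $|U|\le m_j$ and $|B|\le10\gamma\sqrt{m_j}$. We build a tree decomposition of the graph induced on $U$, with root bag containing $B$. Initially $U$ is the whole vertex set and $B=\emptyset$.

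If $m_j\le(200\gamma)^2$, use the single bag $U$. Otherwise, give each vertex weight $1/(2m_j)$, plus $1/(2|B|)$ if it lies in $B$. Delete the set $C$ given by Lemma 3. Merge the remaining components greedily into at most $201$ parts, each of weight at most $1/100$.

Use $B\cup C$ as the root bag. For each part $Q$, recurse on $Q\cup C$ with boundary $(B\cap Q)\cup C$. The invariants persist, since
$$
\frac{m_j}{50}+\gamma\sqrt{m_j}\le m_{j+1},\qquad\frac{|B|}{50}+\gamma\sqrt{m_j}\le10\gamma\sqrt{m_{j+1}}.
$$
Depth $j$ has at most $201^j$ bags, each of size $O(\sqrt{m_j})$. As $201<40^{3/2}$, the cubes of the sizes sum to $O(m^{3/2})$. Absorbing each bag that is contained in an adjacent bag leaves at most $m$ bags. ∎

*Proof of Theorem 16.* Making each bag of Lemma 15 a clique gives a chordal supergraph, and each of its triangles lies in a bag. Cut every bag into as few pieces of size at most $k=\lceil n^{1/6}\rceil$ as possible. Form all unions of at most three pieces from the same bag. These sets cover all triangles. Since $m\le2n$, their number is $O(m^{3/2}/k^3+m)=O(n)$. Give each agent its sensing set and $O(1)$ of these sets, and apply Lemma 14.

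For the lower bound, take the $K\times K$ grid, with $n=2K(K-1)$, and an assignment of size $k$. Choose two rows and two columns independently and uniformly. Consider three sets: the first row, the first column, and the union of the second row and second column. They are connected and intersect pairwise.

A given $S_i$ meets all three with probability at most $2(k/K)^3$. So some $S_i$ meets all three with probability less than $4k^3/K$. If $k^3\le K/4$, Lemma 9 gives an evasive cycle, and Propositions 8 and 5(a) rule out universality. A universal assignment therefore has $k>(K/4)^{1/3}>n^{1/6}/2$. ∎
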